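# When a faulty simulator is enough: Optimizing an RL policy at the real-world cost of evaluating one

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust blackbox optimization is known to succeed when up to 23.9% of the simulated rollouts are arbitrarily wrong. We ask what a simulator is worth when *most* of its answers are wrong and the only other source of information is a noisy real system. Let the reward be concave and Lipschitz, and let the simulator be right on an arbitrarily small fixed fraction α of the rollouts. We prove that an ε-optimal policy can be found with Õ(1/ε²) real rollouts, whatever the number d of policy parameters. Up to logarithms, this is the cost of estimating the reward of a single policy, and it is optimal for every α ≤ 1/2. Without the simulator, Ω(d²/ε²) real rollouts are necessary. The wrong answers may be chosen adaptively in every epoch, or may be permanent defects of the simulator. The number of simulated rollouts is linear in d and quasi-polynomial in 1/ε. A variant uses polynomially many simulated rollouts and still has a real cost independent of d.

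## I. INTRODUCTION

We study the blackbox problem

$$\max_{\theta\in\Theta}F(\theta),$$

where θ ∈ ℝ^d encodes a policy and F(θ) is its expected reward on a real system. Evolution strategies [2] solve such problems with very many rollouts, so they are usually run in a simulator, which may disagree with reality.

Choromanski et al. [1] treat these disagreements as outliers. Their RBO algorithm recovers gradients by LP decoding [3]. It converges on smooth concave rewards if less than a fraction ρ* ≈ 0.239 of each epoch is corrupted, which is the exact limit of that decoder for Gaussian perturbations [4]. Among their motivations is training that combines simulated and real trajectories.

Once half of the answers can be wrong, no decoder can identify the truth, and real rollouts become necessary. They are noisy and expensive. The question is therefore how many of them are needed.

With no simulator the answer is at least of order d²/ε² [5]. Rajaraman and Han recently raised this bound to min{d^{5/2}/ε², d²/ε⁴}; see [6]. Multi-fidelity optimization [7] assumes that the simulator is uniformly close to F. Even then, optimizing from polynomially many simulator calls requires an error that shrinks polynomially with d [8], [9].

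The closest idea to ours is semi-verified learning, due to Charikar, Steinhardt and Valiant [10]. Untrusted data are reduced to a list of hypotheses, and a few trusted samples select one. List decoding can be applied to a single regression problem [11], and hence to a single gradient. In an iterative method, however, the ambiguity returns at every step. Following every branch, as in [12], gives a list exponential in the number of steps. Consulting trusted data at every step, as in [13], multiplies the trusted cost by the number of steps.

We avoid both costs. Our contributions are:

- **An optimal real cost.** For every fixed α > 0, Õ(1/ε²) real rollouts suffice. No smoothness is assumed.
- **A shortlist from the simulator alone.** Concavity forces a false answer either to be exposed or to use up part of the simulator's later answers. This gives a shortlist Y of quasi-polynomial size that contains a good policy.
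- **Selection at logarithmic cost.** Testing the members of Y one by one would cost |Y|/ε². By testing suitable averages of them, we pay only Õ(log|Y|/ε²).
- **Lower bounds** for both terms of our upper bound.

We borrow the random shift that makes a concave function locally affine from [14], the perceptron potential from [15], and the elimination of hypotheses from [16]. Our recursion resembles the quasi-polynomial recursions for parity games [17], but uses no result about them.

Section II presents the algorithm, Section III its guarantees and Section IV the lower bounds. Proofs are in the Appendix.

## II. SIMULATOR-ASSISTED BLACKBOX OPTIMIZATION ALGORITHM

Let F be concave and L-Lipschitz on ℝ^d. Let Θ be compact and convex, with diameter at most B, and put F* = max_Θ F. For 0 < ε ≤ LB write

$$\kappa=LB/\varepsilon,\qquad \Lambda=\log(3\kappa).$$

A *real rollout* at θ ∈ Θ returns F(θ) plus noise that is centered and σ-sub-Gaussian given the past.

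**Definition 1 (α-reliable simulator).** We allow two types.

- *Epoch type.* In each batch of k queries, at least ⌊αk⌋ answers equal the value of F. An adversary who knows F, the batch and the entire past chooses the rest. This is the model of [1], with corruption rate 1−α.
- *Persistent type.* The simulator is a fixed measurable function F̃. For a known distribution of perturbations z with ‖z‖ ≤ r, we have Pr[F̃(θ+z) = F(θ+z)] ≥ α at every θ ∈ ℝ^d.

We count rollouts only, and assume exact real arithmetic.

### A. From simulated rollouts to lists

Given a target reward b, we work with the convex loss f = b−F. Put ω = α/2.

**Definition 2 (cuts and lists).** A *cut* is an affine function whose gradient has norm at most 2L. A cut s is *δ-valid at x* if s ≤ f on the domain and s(x) ≥ f(x)−δ. A *list* consists of at most n cuts with positive weights of sum at most 1. It is *good at x* if its δ-valid cuts have weight at least ω.

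One batch of simulated rollouts near x gives a good list with high probability (Lemma 1). Whenever a procedure below receives a list at x, it first discards the cuts with s(x) > LB. All remaining cuts are at most 3LB on the domain. If min f ≤ 0, no valid cut is lost.

To guess the target, take the list at any θ₀ ∈ Θ for b = 0, without discarding anything. Let

$$G=\{-s(\theta_0)+i\delta:\ s\text{ in the list},\ i\in\mathbb Z,\ -1\le i\le LB/\delta\}.$$

If this list is good, G contains a number b* ∈ (F*−δ, F*].

### B. A shortlist from the simulator alone

Suppose a false cut s claims that the loss is high on a region containing the optimum. If s were true, every list in that region would have weight at least ω on high cuts. The simulator must either keep supplying this weight or reveal that s is false. In the first case we can search the low part of the region and ignore the high cuts. This is the same problem with ω less total weight, so the recursion has depth at most 1/ω.

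The procedure SOLVE_k receives a convex set X, a list oracle and a *gate*. The gate either accepts a point, or rejects it and returns a vector g pointing away from the optimum. Its role is to keep the search in the low part of the region. Set

$$m=\lfloor 1/\omega\rfloor,\quad \eta=\frac\omega8,\quad \zeta=\frac{\eta}{24(m+1)},\quad \delta=\varepsilon(\zeta/2)^m,$$

$$\varepsilon_k=2^{k-m}\varepsilon,\quad \delta_k=\zeta^{k-m}\delta,\quad T=\left\lfloor\frac{4L^2B^2}{\delta^2}\right\rfloor+1,\quad D=\left\lceil\frac1\zeta\log\frac{6LB}{\delta}\right\rceil .$$

For a height h, write w = 24ζh. Euclidean projection onto P is denoted Π_P.

---

**Algorithm 1: Shortlisting**

**SOLVE_k.** Run TRY(s, ε_k) for the constant cut s ≡ ε_k.

**TRY(s, h).** Let P = {y ∈ X : s(y) ≥ h}. If P is empty, return DONE. Otherwise pick x ∈ P, repeat steps 1–5 T times, and return DONE.

1. Call the gate at x. If it returns g, go to step 5.
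2. Get the list at x. Choose a ∈ {h−w, …, h−(m+1)w} such that the cuts with value in [a, a+w) at x have weight less than ω. Let J consist of the cuts with value at least a+7w/8 at x.
3. If k ≥ 1, run TRY(s′, (1+η)h) and DESCEND(s′, x, a, h) for each s′ ∈ J. Delete s′ if either returns FALSE.
4. If J has weight less than ω, return FALSE. Otherwise let g be the gradient of the weighted mean of J.
5. Set x ← Π_P(x − δg/(4L²)).

**DESCEND(s, x, a, h).** Put Q = {y ∈ X : s(y) ≥ a+3w/4} and Z₀ = {x}. Put a₀ = a+w/8 and a_{t+1} = (1−ζ)a_t + ζε_k/2. For t = 0, …, D−1 and each z ∈ Z_t, run SOLVE_{k−1} on Q with the gate and oracle below. Then return DONE.

- *Inner gate at y.* Call the gate at y and pass on a rejection. Otherwise get the list at y, and run TRY(s′, (1+η)h) for each of its cuts with s′(y) ≥ 2h. These calls belong to SOLVE_k. If one returns DONE, reject with g = ∇s′. Otherwise accept.
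- *Inner oracle at y.* Get the list at x′ = (1−ζ)z+ζy, and add x′ to Z_{t+1}. If the cuts with s′(x′) ≥ a+w/2 have weight less than ω, abort this DESCEND and return FALSE. Otherwise delete those cuts. Return each remaining s′, with its weight, as the function v ↦ [s′((1−ζ)z+ζv) − (1−ζ)a_t]/ζ.

---

For each b ∈ G we run SOLVE_m on X = Θ, with a gate that always accepts. The shortlist Y consists of all points at which a list was requested.

### C. Pruning the shortlist on the real system

Take a cut that is high on some candidates, and request a list at their weighted average. If real rollouts confirm that the loss is high there, the valid cuts must also be high on average over those candidates. Then either one of them is a stronger cut, and we switch to it, or the list rules out many candidates no matter which of its cuts are valid.

A tall cut may rule out only a few candidates. However, it is cheap to check, since precision h costs about σ²/h² rollouts. We therefore treat the tallest cuts first.

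Fix c ∈ (0,1] and set

$$q=\frac1\Lambda,\quad \beta=\frac\omega6,\quad \nu=\frac{\omega q}{100},\quad M=\frac{34n\Lambda^2}{\omega},\quad K=\left(\frac{4Mn}{\nu}\right)^{1/c}.$$

For i ≥ 0 set

$$h_i=\varepsilon K^i,\quad \tau_i=\varepsilon\nu^i,\quad p_i=\frac{\tau_{i+1}}{12h_{i+1}},\quad \varphi_i(v)=\varepsilon\left(\frac{(v-h_i)_+}{\varepsilon}\right)^{1+q}.$$

Candidates are represented by a finitely supported measure μ on Θ, of mass at most 1. Write Φ_i(s;μ) = ∫φ_i(s)dμ. The *rank* of s under μ is the largest i with Φ_i(s;μ) ≥ τ_i, or −1 if there is none.

---

**Algorithm 2: Pruning**

In both procedures, i is the rank of the input s under the input μ.

**CHECK(s, μ).** Set R = ∅ and make the following pass.

1. Let μ′ be μ with R removed, without renormalizing. Put x = ∫φ_i′(s(y)) y dμ′ / ∫φ_i′(s(y)) dμ′.
2. Get the list at x. Let J consist of its cuts s′ with s′(x) ≥ s(x)−3βh_i.
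3. Go through the s′ ∈ J whose rank under μ′ exceeds i, highest rank first, and run PRUNE(s′, μ′). If it returns FALSE, delete s′. If it returns a set, add that set to R and end the pass. In that case return R if μ(R) ≥ p_i, and start a new pass otherwise.
4. Use real rollouts to estimate f(x) within βh_i. If the estimate is below s(x)−βh_i, return FALSE. Otherwise return the triple (s, μ′, J).

**PRUNE(s, μ).**

1. Run CHECK(s, μ). If it returns FALSE or a set, return the same. Otherwise its output is the *current triple*.
2. Let (s, μ′, J) be the current triple. Run CHECK(s′, μ′) in turn for each s′ ∈ J with Φ_i(s′;μ′) > (1+3βq)Φ_i(s;μ′). On FALSE, delete s′. On a set, return that set. On a triple, make it current and restart step 2.
3. Return the set of y in the support of μ′ for which the cuts s′ ∈ J with s′(y) ≤ 0 have weight less than ω.

---

A *trial* for b ∈ G uses the loss f = b−ε−F. It starts from S = Y and repeatedly runs PRUNE with the constant cut 2ε and the uniform probability measure on S. Each returned set is removed from S.

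The trial fails if S becomes empty. It succeeds if PRUNE returns FALSE, and then outputs the point x that was just tested.

We perform binary search over G, moving up after a success and down after a failure. The final policy θ̂ is the output of the successful trial with the largest b.

## III. GUARANTEES ON THE NUMBER OF REAL ROLLOUTS

Let γ ∈ (0,1/2) be the permitted failure probability, and put 𝓛 = log(3κ/γ).

**Theorem 1.** *Fix α, c ∈ (0,1]. There are constants C = C(α,c) and A = O(1/(αc)) with the following property. Let the simulator be α-reliable, and assume ε ≥ CLr if it is of persistent type. With probability at least 1−γ, the algorithm of Section II returns θ̂ with F(θ̂) ≥ F*−4ε. It uses at most*

$$C\left(\frac{\sigma^2}{\varepsilon^2}+\Big(\frac{LB}{\varepsilon}\Big)^{1+c}\right)\mathcal L^{A}$$

*real rollouts and at most d·exp(C𝓛^A) simulated rollouts.*

For fixed σ, L and B, this is Õ(1/ε²) real rollouts. The dimension does not enter the real cost, even through a logarithm.

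If we skip the shortlist, the simulated cost becomes polynomial, including in 1/α.

**Theorem 2.** *Let the simulator be α-reliable, and assume ε ≥ 48Lr/α if it is of persistent type. For each c ∈ (0,1] there is a factor V = C(c)(𝓛/α)^{O(1/c)} such that the guarantee F(θ̂) ≥ F*−4ε is attained, with probability at least 1−γ, using at most dκ^{3+c}V simulated rollouts and at most*

$$\min\{d,\kappa^2\}\left(\frac{\sigma^2}{\varepsilon^2}+\kappa^{1+c}\right)V$$

*real rollouts.*

## IV. LOWER BOUNDS

The next result holds however many simulator calls are made.

**Theorem 3.** *Let Θ be the unit ball, L = 1, d ≥ 2, ε ≤ 1/4 and α ≤ 1/2. Suppose an algorithm makes at most N real rollouts. Suppose it finds an ε-optimal policy with probability at least 3/4, for every F and every α-reliable simulator of epoch type.*

*(a) With Gaussian noise of variance σ²,*

$$N\ge \min\{d,\lfloor 1/\alpha\rfloor\}\,\frac{\sigma^2}{64\varepsilon^2}.$$

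*This holds even if F is known to be linear.*

*(b) With no noise,*

$$N\ge \tfrac34\min\{d,\lfloor 1/(2\varepsilon)\rfloor\}-1.$$

Thus the first term of Theorem 1 is optimal up to logarithms, also on the smooth class studied in [1]. For d ≥ 1/ε, the exponent 1+c of the second term cannot be lowered below 1.

## V. CONCLUSION

For concave rewards, a simulator that is right on any fixed fraction of the rollouts makes optimization on the real system as cheap as evaluation, up to logarithmic factors.

These are results about sample complexity. Our exponents grow with 1/α, the fitting step in Lemma 1 is a brute-force search, and correct simulator answers are assumed exact, as in the theorems of [1] discussed above. We do not know whether the real cost of Theorem 1 can be attained with polynomially many simulated rollouts.

## REFERENCES

[1] K. Choromanski, A. Pacchiano, J. Parker-Holder, J. Hsu, A. Iscen, D. Jain, and V. Sindhwani, "When random search is not enough: Sample-efficient and noise-robust blackbox optimization of RL policies," arXiv:1903.02993, 2019.

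[2] T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever, "Evolution strategies as a scalable alternative to reinforcement learning," 2017.

[3] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," STOC, 2007.

[4] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055, 2018.

[5] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," COLT, 2013.

[6] M. Obozov, D. Dvinskikh, and A. Gasnikov, "Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body," arXiv:2612.49284.

[7] K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider, and B. Póczos, "Gaussian process bandit optimisation with multi-fidelity evaluations," NIPS, 2016.

[8] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," COLT, 2015.

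[9] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," NIPS, 2016.

[10] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," STOC, 2017.

[11] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," arXiv:1905.05679, 2019.

[12] I. Diakonikolas, S. Karmalkar, J. Park, and C. Tzamos, "First order stochastic optimization with oblivious noise," arXiv:2408.02090.

[13] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," NDSS, 2021.

[14] Y. T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," COLT, 2018.

[15] A. Novikoff, "On convergence proofs on perceptrons," Symposium on the Mathematical Theory of Automata, 1962.

[16] N. Littlestone, "Learning quickly when irrelevant attributes abound," Machine Learning, 1988.

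[17] P. Parys, "Parity games: Zielonka's algorithm in quasi-polynomial time," MFCS, 2019.

## VI. APPENDIX

We use the following consequence of the nonexpansiveness of projections. Let P be closed and convex, and let y* ∈ P. If ‖g‖ ≤ 2L and ⟨g, x−y*⟩ ≥ u > 0, then

$$\Big\|\Pi_P\Big(x-\frac{ug}{4L^2}\Big)-y^*\Big\|^2\le\|x-y^*\|^2-\frac{u^2}{4L^2}.\tag{1}$$

### A. Proof of Theorem 1

**Lemma 1 (lists).** *Let δ > 0 and γ′ ∈ (0,1/2), with δ ≥ 4Lr for the persistent type. For any x ∈ Θ, one batch gives a list that is good at x with probability at least 1−γ′, given the past. For the epoch type, n = O(1/α) and the batch has size O(d/α²). For the persistent type, both bounds are multiplied by O(α^{-1}log(1/γ′)).*

*Proof.* Put v = ⌈8/α⌉ and k = ⌈8vd/α⌉. Fix ξ₁, …, ξ_k in the unit ball, any d+1 of them affinely independent.

The batch consists of independent groups. For the epoch type there is one group, with z = 0. For the persistent type there are ⌈32α^{-1}log(2/γ′)⌉ groups, each with its own random perturbation z.

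In each group, draw u uniformly from [−a,a]^d, where a = δ/(8L√d). Put p = x+z+u, and query the points p+tξ_j. The small number t > 0 is chosen below.

At least a fraction 3α/4 of the answers are exact. For the epoch type this follows from αk ≥ 8. For the persistent type, the groups' exact fractions are independent, lie in [0,1] and have mean at least α. The claim then holds with probability at least 1−γ′/2, by Chernoff's bound.

Let ℓ_p ≥ F be a supporting affine function at p. Then ℓ_p(x) ≤ F(x)+2L‖p−x‖ ≤ F(x)+3δ/4. Also,

$$0\le \ell_p(p+t\xi_j)-F(p+t\xi_j)\le 2F(p)-F(p+t\xi_j)-F(p-t\xi_j).$$

The right side equals Γ(p)−Γ(p+tξ_j), where Γ(y) = F(y)−F(y−tξ_j) and |Γ| ≤ Lt. The laws of p and p+tξ_j are within total variation t√d/(2a). Hence the right side has expectation at most Lt²√d/a.

By Markov's inequality, for small enough t the following holds with probability at least 1−γ′/2. In every group, all exact answers are within t^{3/2} of ℓ_p.

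In each group, repeat the following v times. Find an affine function that is within t^{3/2} of as many unassigned answers as possible, and assign those answers to it. Its weight is their number divided by the batch size.

Since ℓ_p is always an available choice, at most k/v ≤ αk/8 exact answers per group stay unassigned. At most vd ≤ αk/8 exact answers belong to fits that received at most d exact answers. So the fits with at least d+1 exact answers have total weight at least 3α/4−α/4 = ω.

Each such fit ℓ is within 2t^{3/2} of ℓ_p at d+1 points p+tξ_j. By affine independence, its gradient and its values on Θ differ from those of ℓ_p by O(√t), with a constant depending only on known quantities. Choose t so that the gradient error is at most L and the value error is at most δ/8.

Then b−ℓ−δ/8 is a δ-valid cut at x. We output this function for every fit with positive weight and gradient norm at most 2L. ∎

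For the shortlist we need a class of problems that is preserved by the recursion. A *k-instance* consists of:

- a compact convex set X ⊆ Θ and a convex L-Lipschitz function f on X;
- a point y* ∈ X with f(y*) ≤ 0;
- a convex set E ⊆ X.

A gate and an oracle *conform* to the instance if the following hold.

- The gate accepts y only if y ∈ E. When it rejects, ‖g‖ ≤ 2L and ⟨g, y−y*⟩ ≥ δ.
- At x ∈ E, the oracle returns a list of total weight less than (k+1)ω, whose δ_k-valid cuts have weight at least ω.

**Lemma 2 (shortlist).** *Let 0 ≤ k ≤ m. If all answers conform to a k-instance, SOLVE_k requests a list at some point with f ≤ ε_k. For arbitrary lists, SOLVE_m makes at most exp(C_αΛ^{2m}(Λ+log n)) calls.*

*Proof.* First, whatever the answers, SOLVE_k requests lists only in the convex hull of the points accepted by its gate. This follows by induction on k, because the inner gate accepts only points accepted by the outer gate. Consequently, every point x′ used by DESCEND lies in E ∩ Q.

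The choice of a in step 2 is always possible. There are m+1 disjoint intervals, and the total weight is at most 1 < (m+1)ω. Note that (1−η)h ≤ a ≤ h−w.

We prove correctness by induction on k. For k = 0 no list can conform. The gate would therefore have to reject T times, contradicting (1). So the claim is vacuous.

Let k ≥ 1, and suppose for contradiction that no list is requested at a point with f ≤ ε_k. Every height satisfies h ≥ ε_k, so δ ≤ δ_k ≤ ζh ≤ w/8. We prove the following by downward induction on h.

**(i)** If TRY(s,h) returns FALSE, it requested a list at a point x with f(x) < h ≤ s(x). In particular, s is not a minorant of f.

**(ii)** If TRY(s,h) returns DONE, then s(y*) < h.

Both hold when P is empty, and thus for h > 3LB. Assume them at height (1+η)h. We first prove two facts about DESCEND(s,x,a,h).

**(iii)** If it returns FALSE, then s is not a minorant of f.

Indeed, a minorant would give f(x′) ≥ a+3w/4, since x′ ∈ Q. All valid cuts would then be at least a+5w/8 at x′, and the procedure would not abort.

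**(iv)** If f(x) ≤ a+w/8 and it returns DONE, then s(y*) < a+3w/4.

Suppose instead that y* ∈ Q. We show that each Z_t contains a point z with f(z) ≤ a_t. This holds for t = 0. The sequence a_t is decreasing, because a₀ > ε_k/2. Given such a z, define

$$f'(y)=\frac{f((1-\zeta)z+\zeta y)-(1-\zeta)a_t}{\zeta},\qquad E'=\{y\in E\cap Q: f(y)\le 3h\}.$$

The function f′ is convex and L-Lipschitz on Q, and f′(y*) ≤ 0. So these data form a (k−1)-instance.

The inner gate conforms. When it rejects using a cut s′, claim (ii) gives s′(y)−s′(y*) ≥ (1−η)h ≥ δ. When it accepts, claim (i) shows that every valid cut is below 2h at y. Then f(y) ≤ 2h+δ_k ≤ 3h.

The inner oracle also conforms. For y ∈ E′, convexity gives

$$f(x')\le a_0+3\zeta h=a+w/4.$$

Hence no valid cut is deleted, while weight at least ω is deleted. The transformed valid cuts are valid for f′ at y with tolerance δ_k/ζ = δ_{k−1}.

By induction on k, the inner run requests a list at some y with f′(y) ≤ ε_k/2. The corresponding x′ ∈ Z_{t+1} satisfies f(x′) ≤ a_{t+1}, as required.

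Finally, a_D ≤ ε_k/2 + 3LB·e^{−ζD} ≤ ε_k. This contradicts our supposition and proves (iv).

We return to TRY(s,h), and consider an iteration in which x is accepted. The valid cuts have weight at least ω and values in [f(x)−δ_k, f(x)]. That interval therefore cannot lie inside [a, a+w). There are two cases.

- *Case f(x) ≥ a+w.* All valid cuts belong to J, and none is deleted, by (i) and (iii). So FALSE is not returned. At y*, valid cuts are at most 0, and the other survivors are below (1+η)h by (ii). The mean of J at y* is at most (1−ω)(1+η)h ≤ a.
- *Case f(x) < a+w/8.* Here f(x) < h, so (i) holds if FALSE is returned. Otherwise, (iv) shows that the mean of J at y* is below a+3w/4.

In both cases the mean of J at x is at least a+7w/8. Thus every vector used in step 5 satisfies ⟨g, x−y*⟩ ≥ δ. If y* were in P, then T such steps would contradict (1). This proves (i) and (ii).

For the constant cut ε_k at height ε_k, the conclusion of (ii) is impossible, and that of (i) contradicts our supposition. This proves correctness.

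It remains to count calls. Let N_k ≥ 2 bound the number of gate and oracle calls of SOLVE_k, with N₀ = 2T. One DESCEND makes at most N_{k−1}^{D+1} inner calls. Each costs at most two outer calls and n calls of TRY at the next height.

If u(h) ≥ 1 denotes the worst-case cost of TRY at height h, it follows that

$$u(h)\le 6Tn^2N_{k-1}^{D+1}\,u((1+\eta)h).$$

The number of heights, D and log T are all O_α(Λ). Therefore

$$\log N_k\le C_\alpha\Lambda\,(\Lambda+\log n+\Lambda\log N_{k-1}),$$

which gives the stated bound. ∎

Call an estimate in step 4 of CHECK *accurate* if its error is at most βh_i. A sample mean is accurate with probability at least 1−γ′ using ⌊2σ²log(2/γ′)/(βh_i)²⌋+1 rollouts. Every rank i that occurs has K^i < 3κ. So this number is at most UK^{−(1+c)i}, where

$$U=(3\kappa)^{1+c}+\frac{2\sigma^2\log(2/\gamma')}{\beta^2\varepsilon^2}.$$

**Lemma 3 (pruning).** *Let s have rank i ≥ 0 under μ.*

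*(a) PRUNE(s,μ) returns FALSE or a set of measure at least p_i. It uses at most 2MUK^{−(1+c)i} real rollouts.*

*(b) If all estimates are accurate and it returns FALSE, then f(x) < s(x) at the point just tested.*

*(c) Suppose also that min f ≤ 0, that δ ≤ βε and that all lists are good. Then each point y of a returned set comes with a known list containing a minorant s′ of f with s′(y) > 0.*

*Proof.* For v ≤ 3LB we have 0 ≤ φ_i′(v) ≤ (1+q)(3κ)^q ≤ 6. Define

$$\psi_i(v)=v\varphi_i'(v)-\varphi_i(v)=q\varphi_i(v)+h_i\varphi_i'(v).$$

Since φ_{i+1} is a translate of φ_i, both φ_i and ψ_i are at most φ_{i+1}+12h_{i+1}. Therefore, if s has rank i and μ(R) < p_i,

$$\int_R\max\{\varphi_i(s),\psi_i(s)\}\,d\mu<2\tau_{i+1}=2\nu\tau_i.\tag{2}$$

In every pass of CHECK this gives

$$\Phi_i(s;\mu')\ge(1-2\nu)\Phi_i(s;\mu).\tag{3}$$

In particular, the point x is well defined.

*Number of checks.* Every cut in a returned triple's set J has rank at most i. Let μ be the measure with which the current cut s was checked. By (3), each s′ checked in step 2 of PRUNE satisfies

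$$\Phi_i(s';\mu')\ge(1+3\beta q)(1-2\nu)\Phi_i(s;\mu)\ge(1+\omega q/4)\Phi_i(s;\mu).$$

So s′ has rank exactly i, and the potential grows geometrically along the current triples.

The potential starts at no less than τ_i ≥ εK^{−i} ≥ ε/(3κ), and it never exceeds 18LB. Hence there are at most 33Λ²/ω triples. PRUNE therefore makes at most M direct calls of CHECK.

*Size of a returned set.* Sets returned by CHECK have measure at least p_i by construction. Consider the set R returned in step 3 of PRUNE. For all v and v′,

$$\varphi_i(v')\ge\varphi_i(v)+\varphi_i'(v)(v'-v)+\psi_i(v)\mathbf 1\{v'\le0\}.$$

For v′ > 0 this is convexity. For v′ ≤ 0 the right side equals φ_i′(v)v′ ≤ 0.

Put v = s(y) and v′ = s′(y), where s′ ∈ J is a surviving cut, and integrate. Cuts are affine, so the definition of x gives

$$\int_{\{s'\le0\}}\psi_i(s)\,d\mu'\le\Phi_i(s';\mu')-\Phi_i(s;\mu')+\big(s(x)-s'(x)\big)\int\varphi_i'(s)\,d\mu'.$$

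The difference of potentials is at most 3βqΦ_i(s;μ′), and s(x)−s′(x) ≤ 3βh_i. Hence the right side is at most

$$3\beta\int\psi_i(s)\,d\mu'=\frac\omega2\int\psi_i(s)\,d\mu'.$$

Now sum over J with its weights, whose total is at most 1. At each point outside R, the nonpositive cuts have weight at least ω. So at most half of the integral of ψ_i(s) comes from outside R. With (3), we get

$$\int_R\psi_i(s)\,d\mu'\ge\frac q2\,\Phi_i(s;\mu')\ge\frac{q\tau_i}4>2\nu\tau_i.$$

By (2), R has measure at least p_i.

*Cost.* We use downward induction on i. Consider a pass of CHECK that ends because a call of rank l > i returned a set.

Cuts are processed highest rank first, so this pass made at most n calls, all of rank at least l. It costs at most 2MnUK^{−(1+c)l}. It removes measure at least p_l = p_i(ν/K)^{l−i}. Its cost per unit of removed measure is therefore at most

$$\frac{2MnUK^{-(1+c)i}}{p_i}\,(\nu K^c)^{-(l-i)}\le\frac{UK^{-(1+c)i}}{2p_i}.$$

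All passes before the last remove measure less than p_i in total. Together they cost at most UK^{−(1+c)i}/2.

The recursive calls of the last pass cost at most 2MnUK^{−(1+c)(i+1)} ≤ UK^{−(1+c)i}/2. Adding the estimate in step 4, CHECK costs at most 2UK^{−(1+c)i}. This proves (a).

*Soundness.* Part (b) is immediate from step 4 of CHECK. In particular, a minorant of f is never deleted.

If CHECK returns a triple, then f(x) ≥ s(x)−2βh_i. Since δ ≤ βh_i, every valid cut entered J, and it remains there. The valid cuts have weight at least ω. So at each point returned in step 3 of PRUNE, one of them is positive. Every returned set is a union of sets of this kind, which proves (c). ∎

The same cost argument, with U replaced by (3κ)^{1+c}, bounds the number of estimates. Every pass contains an estimate, possibly inside a nested call, and each estimate lies in at most Λ+1 nested passes. Hence a PRUNE of rank 0 requests at most

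$$2M(\Lambda+1)(3\kappa)^{1+c}\tag{4}$$

lists.

We now prove Theorem 1. Suppose that all lists are good and all estimates are accurate. The value of δ in Section II-B satisfies δ ≤ βε. For the persistent type, δ ≥ 4Lr once C is large.

For b*, the data X = E = Θ and f = b*−F form an m-instance. By Lemma 2, Y contains a point y with F(y) ≥ b*−ε. Moreover,

$$\log|Y|\le C_\alpha\Lambda^{2m}(\Lambda+\log n).$$

The constant cut 2ε has rank 0 under every probability measure. By Lemma 3(a), a trial makes at most 1+p₀^{-1}log|Y| top-level calls of PRUNE.

If b ≤ b*, the trial's loss is nonpositive at y. By Lemma 3(c), y is never removed, so the trial succeeds. Binary search therefore finds a successful b ≥ b*. By Lemma 3(b), its output satisfies b−ε−F(θ̂) < 2ε. Thus

$$F(\hat\theta)>F^*-\delta-3\varepsilon\ge F^*-4\varepsilon.$$

The number of real rollouts is

$$O\big(\log|G|\cdot(1+p_0^{-1}\log|Y|)\cdot MU\big),\qquad p_0^{-1}=12K/\nu.\tag{5}$$

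It remains to choose γ′. By Lemma 2 and (4), the total number of lists and estimates is at most exp(C₁Λ^{2m}(Λ+log n)), where C₁ = C₁(α,c).

Take log(1/γ′) = C₂𝓛^{2m+1}. Lemma 1 gives n = O_α(C₂𝓛^{2m+1}), so log n grows only logarithmically in C₂. For large C₂, a union bound makes the total failure probability at most γ. Substituting into (5), and using the batch sizes of Lemma 1, proves the theorem. ∎

### B. Proof of Theorem 2

Use δ = βε = αε/12 and omit Algorithm 1. As above, it suffices that every trial with b ≤ b* succeeds.

Suppose first that d ≤ κ². Let Y be an (ε/L)-net of Θ of size at most (1+2κ)^d. It contains a point with F ≥ F*−ε, so the preceding proof applies. Each trial has O(dΛ/p₀) rounds.

Now suppose that d > κ². Each trial starts from one candidate of weight 1. In each round, run PRUNE with the constant cut 2ε and the normalized weights.

Replace each removed candidate y by the points Π_Θ(y−ε∇s′/(4L²)), one for each cut s′ in the list that removed it. Give each new point 1/(2n) of the weight of y. Every such round multiplies the total weight by at most 1−p₀/2.

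Let θ* maximize F. If b ≤ b*, then f(θ*) ≤ −ε. By Lemma 3(c), each removed y has a cut in its list with s′(y)−s′(θ*) ≥ ε. Follow the corresponding child at every removal.

By (1), this line of descent has at most 4κ² generations. The total weight therefore never falls below (2n)^{−4κ²}. So PRUNE returns FALSE within 1+8κ²log(2n)/p₀ rounds. We declare failure if that limit is exceeded or no candidates remain.

In both cases, multiply the number of rounds by O(log|G|) and by the bounds in Lemma 3(a) and (4). Taking log(1/γ′) = C(c)(𝓛+log(1/α)) suffices for the union bound, and gives the stated costs. ∎

### C. Proof of Theorem 3

(a) Put j = min{d, ⌊1/α⌋} ≥ 2, and let F_i(θ) = 4εθ_i for i = 1, …, j. In a batch of size k, the simulator answers ⌊αk⌋ queries according to each F_i, by a fixed rule. It is α-reliable for every i and reveals nothing about i.

An ε-optimal policy for F_i has θ_i ≥ 3/4. These j regions of the unit ball are disjoint.

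Let P_i be the law of the interaction under F_i. Let P₀ be its law with the same simulator and real mean zero. Since ‖θ‖ ≤ 1 for each real rollout,

$$\sum_{i=1}^j \mathrm{KL}(P_0\|P_i)\le \frac{8N\varepsilon^2}{\sigma^2}.$$

By the inequalities of Pinsker and Jensen, the average success probability is at most 1/j + √(4Nε²/(jσ²)). This must be at least 3/4, which gives (a).

(b) Put j = min{d, ⌊1/(2ε)⌋} ≥ 2. For i ≤ j, define

$$v_i=e_i-\frac1j\sum_{l\le j}e_l,\qquad F_0(\theta)=-\max_{l}\langle v_l,\theta\rangle,\qquad F_i(\theta)=-\max_{l\ne i}\langle v_l,\theta\rangle.$$

Let W_i be the cone in which i is the unique maximizing index. These cones are disjoint, and F_i = F₀ outside W_i.

We have F₀ ≤ 0, because the v_l sum to zero. Also F_i(v_i/‖v_i‖) ≥ 1/j ≥ 2ε. So every ε-optimal policy for F_i lies in W_i.

Given a batch of size k, the simulator pairs up the queries within each cone W_l. In each pair it answers one query with F_l and the other with F₀. It answers all remaining queries with F₀.

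For any i, at least one answer in each pair equals F_i, and at most one unpaired answer differs from F_i. So at least ⌊k/2⌋ answers are exact. The simulator is thus α-reliable for every i, and does not depend on i.

Choose i uniformly, and fix the algorithm's randomness. Consider the run in which real rollouts return F₀. Its N real queries and its output meet at most N+1 cones.

For every other i, the run on F_i is identical to this one and fails. The success probability is therefore at most (N+1)/j, which gives (b). ∎
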